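# Smoothing Convex Functions on Complete Riemannian Manifolds: Sharp Results for Surfaces, Analytic Counterexamples and Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much smoothness can be gained by replacing a convex function on a complete Riemannian manifold with another convex function. On a surface, every convex function is a uniform limit of $C^1$ convex functions on each bounded open set, and on the whole surface if its sublevel sets are compact. If the metric is real analytic, the approximating functions can be taken $C^\infty$. For $C^\infty$ metrics, the class $C^1$ is optimal: no prescribed modulus of continuity of the gradient can be guaranteed. In each dimension $n\ge3$, we give an explicit, almost flat, real-analytic metric that has a convex exhaustion function but no nonconstant differentiable convex function. For $n\ge4$, every convex exhaustion function on $\mathbb R^{n-2}$ is, up to reparametrization, the only convex function of some almost flat $C^\infty$ metric on $\mathbb R^{n-2}\times\mathbb T^2$. Hence a convex feasibility problem on a manifold of bounded curvature need not have any differentiable convex formulation.

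**Keywords** Convex function · Smooth approximation · Convex feasibility problem · Riemannian manifold · Closed geodesic

**Mathematics Subject Classification** 52A41 · 53C20 · 90C25

## 1 Introduction

The convex feasibility problem (CFP, for short) asks for a point at which finitely many convex functions $f_1,\dots,f_m$ are nonpositive. In linear spaces it can be solved by subgradient projections [1, 2]. Although $f=\max_i f_i$ is usually nonsmooth, one can also approximate it by a smooth convex function and apply a gradient method, often with a better rate [3].

The first approach was carried over to Riemannian manifolds by Bento and Melo [4] for nonnegative curvature, and by Wang, Li and Yao [5] for curvature bounded from below. The reason given in [5] for using subgradients is that the gradient methods of [6] do not apply to the nonsmooth function $f$. It is natural to ask whether this nonsmoothness can be removed. Can a convex function on a complete manifold be approximated by smooth convex functions? If a manifold carries a nonconstant convex function, does it at least carry a smooth one?

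These questions go back to the work of Greene and Wu [7–9], whose smoothing theorem requires strict convexity. Without that hypothesis, Greene and Shiohama [10] studied the structure of the manifold by working with the nonsmooth function itself. On Hadamard manifolds, $C^1$ approximation was obtained by Azagra and Ferrera [11] and Azagra [12]. As reported in [12], Smith [13] found convex functions on flat manifolds that cannot be globally approximated by smoother ones. Flat examples cannot settle the second question, because a complete noncompact flat manifold always has a smooth convex exhaustion function. The corresponding question for plurisubharmonic exhaustions was recently answered in [14], positively in complex dimension two and negatively in dimension three.

The purpose of this paper is to answer both questions for convex exhaustion functions in every dimension $n\ge2$, for smooth and for real-analytic metrics. The table gives the regularity of the convex approximations that can always be achieved.

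| | $C^\infty$ metric | real-analytic metric |
|---|---|---|
| $n=2$ | $C^1$, with no prescribed modulus for the gradient | $C^\infty$ |
| $n\ge3$ | not even differentiability | not even differentiability |

The positive statements also hold for arbitrary convex functions on bounded open sets. In the negative ones, the curvature is bounded and *every* convex function of the excluded regularity is constant. We also prove a rigidity theorem for $n\ge4$: any convex exhaustion function on $\mathbb R^{n-2}$, however irregular, can be made the only convex function of an $n$-manifold, up to reparametrization. To our knowledge, these results have not appeared in the literature.

The paper is organized as follows. Section 2 fixes the notation and recalls the tools we use. Section 3 contains four lemmas, among them an estimate that yields both the positive result for analytic surfaces and the counterexample for smooth ones. Surfaces are treated in Sect. 4, and higher dimensions in Sect. 5.

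## 2 Notations and Preliminaries

Throughout, $M$ is a connected, complete Riemannian manifold without boundary, with a $C^\infty$ metric. A *surface* is such a manifold of dimension two, and $K$ denotes its Gaussian curvature. The letter $C$ stands for positive constants that may change from line to line.

A real function $f$ on an open set $D\subseteq M$ is *convex* if it is convex along every geodesic in $D$. A function on $M$ is an *exhaustion function* if its sublevel sets are compact. We use the following standard facts about a convex function $f$; see [6, 15].

- It is locally Lipschitz, and it is constant on every closed geodesic in $D$.
- Its subdifferential $\partial f(x)\subset T_xM$ is nonempty, compact, convex and upper semicontinuous in $x$. In particular, a differentiable convex function is $C^1$.
- One has $f(\exp_xv)=f(x)+f'(x;v)+o(\|v\|)$, where $f'(x;v)=\max_{\xi\in\partial f(x)}\langle\xi,v\rangle$.
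- One has $f(\exp_xv)\ge f(x)+f'(x;v)$ whenever the corresponding geodesic lies in $D$. Thus, for $D=M$, $0\in\partial f(x)$ exactly when $x$ minimizes $f$.

Following Greene and Wu, we call $f$ *strictly convex* if, near each point, $f-\varphi$ is convex for some smooth $\varphi$ with positive definite Hessian.

**Proposition 2.1** ([9, Sect. 2]; see also [12, Sect. 1]) *Let $f$ be strictly convex on an open set $D$, and let $\varepsilon:D\to\,]0,\infty[$ be continuous. Then there is a $C^\infty$ convex function $g$ on $D$ with $|g-f|<\varepsilon$.*

Smooth strictly convex functions exist near every point. Hence every convex function is locally a uniform limit of smooth convex functions, and its distributional Hessian is a positive semidefinite matrix of measures.

**Proposition 2.2** ([16, Chap. I, §10]) *A continuous function $u$ on an open interval is convex if, at every point $\tau$,*
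$$\limsup_{h\to0}\frac{u(\tau+h)+u(\tau-h)-2u(\tau)}{h^2}\ge0 .$$

For $\delta>0$, let $\max_\delta$ be a *smooth maximum* [12, Lemma 1]. This is a $C^\infty$ convex function on $\mathbb R^2$, nondecreasing in each variable, with $\max\le\max_\delta\le\max+\delta$ and $\max_\delta(a,b)=\max(a,b)$ when $|a-b|\ge\delta$.

A *modulus* is a continuous, strictly increasing, concave function $\omega$ on $[0,\infty[$ with $\omega(0)=0$. A function is of class $C^{1,\omega}$ if, locally in charts, its first derivatives have modulus of continuity $C\omega$. If $\omega(u)=1/\log(1/u)$ near $0$, this class contains all functions with locally Hölder gradient.

Finally, consider an annulus with coordinates $(r,s)$, where $s$ is periodic, and with metric $E^2dr^2+J^2ds^2$. Put
$$N:=\frac{\partial_r}{E},\qquad T:=\frac{\partial_s}{J},\qquad \kappa:=\frac{J_r}{EJ},\qquad \beta:=\frac{E_s}{EJ}.$$
Then $\nabla_TT=-\kappa N$, $\nabla_NT=\beta N$ and $\nabla_NN=-\beta T$. So $\kappa$ is the geodesic curvature of the circles $r=\mathrm{const}$, and
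$$K=-\frac{(\kappa J)_r+(\beta E)_s}{EJ}.\tag{1}$$
For a function $g$, write $p:=Ng$ and $q:=Tg$. Its Hessian has the entries
$$H_{TT}=\frac{q_s}{J}+\kappa p,\qquad H_{NT}=\frac{q_r}{E}-\beta p,\qquad H_{NN}=\frac{p_r}{E}+\beta q.\tag{2}$$
In particular, let $g=A(r)$ with $A'>0$, and put $\Lambda:=A''/A'$. Then the Hessian of $g$ is positive semidefinite wherever
$$\kappa\ge0,\qquad \Lambda\ge\frac{E_r}{E},\qquad \kappa\Big(\Lambda-\frac{E_r}{E}\Big)\ge E\beta^2.\tag{3}$$

## 3 Auxiliary Results

In this section and the next, $M$ is a surface.

**Lemma 3.1** *Let $f$ be convex on an open set. Let $c$ be a unit-speed geodesic in this set, defined on an open interval, along which $f$ is constant and $0\notin\partial f$. Then there are a continuous unit normal field $N$ along $c$ and constants $0<\alpha^-\le\alpha^+$ such that*
$$\partial f(c(s))=[\alpha^-,\alpha^+]\,N(s)\quad\text{for all } s.$$
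*Moreover, $K=0$ along $c$. Near each point of $c$, the function $f$ increases strictly along the geodesics normal to $c$, so its level set coincides there with $c$.*

*Proof* Since $f'(c(s);\pm c'(s))=0$, the set $\partial f(c(s))$ is a segment of the normal line, and it does not contain $0$. Write it as $[\alpha^-(s),\alpha^+(s)]N(s)$ with $\alpha^-(s)>0$. By upper semicontinuity, $N$ is continuous, and subgradients at nearby points have a positive component along the normal geodesics. This proves the last assertion.

Let $\gamma_\theta$ be the geodesic from $c(s)$ with initial vector $\cos\theta\,c'(s)+\sin\theta\,N(s)$, and let $\tau>0$ be small. Then
$$\partial_\theta\gamma_\theta(\tau)|_{\theta=0}=Y(\tau)N(s+\tau),\qquad Y(\tau)=\tau-\tfrac16K(c(s))\tau^3+O(\tau^4).$$
Convexity gives $f(\gamma_\theta(\tau))-f(c(s))\ge\tau\alpha^\pm(s)\sin\theta$, where $\pm$ is the sign of $\theta$. Dividing by $\theta$ and letting $\theta\to0^\pm$, we obtain
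$$\alpha^+(s+\tau)Y(\tau)\ge\alpha^+(s)\tau,\qquad \alpha^-(s+\tau)Y(\tau)\le\alpha^-(s)\tau.\tag{4}$$
The same holds with $c$ reversed. Hence $|\log\alpha^\pm(s+\tau)-\log\alpha^\pm(s)|\le C\tau^2$ locally, and $\alpha^\pm$ are constant. Now (4) gives $Y(\tau)=\tau$, so $K(c(s))=0$. □

Consequently, if $f$ is convex on $M$ and $t>\inf f$, then a closed geodesic in $\{f=t\}$ is an embedded two-sided circle, and it is open in $\{f=t\}$.

The next lemma shows that closed geodesics are the only obstacle to strict convexity near a level set. Its first step is a familiar duality argument; compare [17].

**Lemma 3.2** *Let $f$ be convex on $M$ and $t>\inf f$. Let $X\subseteq\{f=t\}$ be a compact set containing no closed geodesic. Then some smooth function has positive definite Hessian on a neighborhood of $X$.*

*Proof* Suppose not, and let $SX$ be the set of unit vectors based on $X$. The functions $v\mapsto\operatorname{Hess}\varphi(v,v)$ with $\varphi\in C^\infty(M)$ form a subspace of $C(SX)$ that misses the open cone of positive functions. By the Hahn–Banach theorem, there is a probability measure $\mu$ on $SX$ with
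$$\int\operatorname{Hess}\varphi(v,v)\,d\mu(v)=0\tag{5}$$
for all such $\varphi$. Let $X_0\subseteq X$ be the projection of the support of $\mu$. By cutting off and approximating, (5) holds for every $\varphi$ that is $C^2$ near $X_0$.

We first construct test functions. In Fermi coordinates $(y,s)$ along a geodesic near $X$, the metric is $dy^2+J^2ds^2$. Uniformly in the geodesic, $J=1+O(y^2)$, $J_y=O(y)$ and $J_s=O(y^2)$. Put
$$\varphi:=\max(y,0)^3(1+\lambda s^2).$$
Fix $\lambda$ large, and then restrict to small $|y|$ and $|s|$. For $y>0$, the Hessian satisfies
$$\operatorname{Hess}\varphi(\partial_y,\partial_y)\ge6y,\qquad|\operatorname{Hess}\varphi(\partial_y,\partial_s)|\le4y^2,\qquad\operatorname{Hess}\varphi(\partial_s,\partial_s)\ge3y^3,$$
so it is positive definite. Hence there is $\rho_0>0$ with the following property. If $x\in X$ and the origin of the coordinates lies in the closed ball $\mathbb B(x,\rho_0)$, then $\varphi$ is $C^2$ and convex near this ball, with positive definite Hessian where $y>0$.

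Let $x\in X_0$ and $\xi\in\partial f(x)$, so that $\xi\ne0$. Let $\sigma$ be a unit-speed geodesic with $\sigma(0)=x$ and $\sigma'(0)\perp\xi$. We claim that $\sigma(\rho)\in X_0$ for $0<\rho\le\rho_0$.

Suppose that $\sigma(\rho)\notin X_0$, and put $B:=\mathbb B(x,\rho)$. By the subgradient inequality, the compact set $X_0\cap\partial B$ lies in the half-circle $\{\exp_xv:\|v\|=\rho,\ \langle\xi,v\rangle\le0\}$. It misses the endpoint $\sigma(\rho)$ of this half-circle. A small rotation of $\sigma$ about $x$ therefore gives a geodesic having $X_0\cap\partial B$ strictly on one side. Shifting this geodesic slightly toward that side, we obtain Fermi coordinates with $y(x)>0$ and $y<0$ on $X_0\cap\partial B$. The function equal to $\varphi$ on $B$ and to $0$ elsewhere is $C^2$ near $X_0$. Its Hessian is positive semidefinite on $X_0$ and positive definite near $x$. This contradicts (5) and proves the claim.

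The claim also applies to the reversed geodesic. Thus $f$ is constant on $\sigma([-\rho_0,\rho_0])$, and all subgradients at interior points of this arc are orthogonal to $\sigma'$. Repeating the argument gives $\sigma(\mathbb R)\subseteq X_0$.

Let $z\in X_0$ be a cluster point of $\{\sigma(j)\}_{j\in\mathbb N}$. A geodesic in $X_0$ passes through $z$ as well, and by Lemma 3.1 it coincides with $\{f=t\}$ near $z$. So $\sigma$ passes through $z$ infinitely often, each time tangent to this geodesic. Two of these passages have the same velocity. Hence $\sigma$ is closed, a contradiction. □

Fix a nonzero $\chi\in C_c^\infty(]0,1[)$ with $0\le\chi\le1$. For an interval $I=[a,a+\ell]$, put $\chi_I(r):=\chi((r-a)/\ell)$. The following estimate says that the gradient of a convex function must change quickly where the circles are almost geodesic but unevenly spaced.

**Lemma 3.3** *Let $g$ be $C^1$ and convex near a compact annulus $[r_0,r_1]\times\mathbb S^1$ with metric $E^2dr^2+J^2ds^2$, and let $b=b(s)$ be smooth. For an interval $I\subseteq[r_0,r_1]$ of length $\ell$, put*
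$$k_I:=\max_{I\times\mathbb S^1}|\kappa|,\qquad o_I:=\max\{|p(r,s)-p(r',s)|:r,r'\in I,\ s\in\mathbb S^1\}.$$
*Then, with a constant $C$ independent of $I$,*
$$\Big|\iint\chi_I\,b\,E\beta\,p\,dr\,ds\Big|\le C\big(k_I+\sqrt{k_I\,\ell\,o_I}\big).\tag{6}$$

*Proof* The identities (2) hold in the sense of distributions, and $p$ and $q$ are continuous. From $H_{TT}\ge0$ we get $q_s\ge-Ck_I$ on $I\times\mathbb S^1$. Since $q=g_s/J$ is periodic and has a zero on each circle, it follows that $|q|\le Ck_I$ there.

We now integrate by parts, using $\int\chi_I'\,dr=0$ and $\int|\chi_I'|\,dr\le C$:
$$\iint\chi_IE\,H_{TT}\le C\iint\chi_IJ\,H_{TT}=C\iint\chi_IJ\kappa p\le Ck_I\ell,$$
$$\iint\chi_IE\,H_{NN}=-\iint\chi_I'\,p+\iint\chi_IE\beta q\le C(o_I+k_I\ell),$$
$$\iint\chi_I\,b\,E\,H_{NT}=-\iint\chi_I'\,b\,q-\iint\chi_I\,b\,E\beta p.$$
The Hessian is positive semidefinite. By the Cauchy–Schwarz inequality, the left side of the last identity is at most $C\sqrt{k_I\ell(o_I+k_I\ell)}$ in absolute value. The first term on its right side is at most $Ck_I$ in absolute value. This gives (6). □

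Call an open set $D$ *admissible* for $f$ if $\overline D\cap\{f\le t\}$ is compact for every $t$. Bounded open sets are admissible, and so is $M$ when $f$ is an exhaustion function. The last lemma of this section is a variant of the gluing technique of [12].

**Lemma 3.4** *Let $f$ be convex on $M$, let $D$ be admissible, and let $m\in\{1,\infty\}$. Suppose that, for each $t>\inf_Df$, the set $\overline D\cap\{f=t\}$ has a neighborhood on which $f$ is a uniform limit of $C^m$ convex functions. Then $f$ is a uniform limit on $D$ of $C^m$ convex functions on $D$.*

*Proof* We may assume that $\inf_Df=0$. Let $0<\varepsilon<1$ and $h(u):=u+\varepsilon e^{-u}$. By compactness, there are numbers $\varepsilon=t_0<t_1<\cdots\to\infty$, with gaps at most $\varepsilon$, such that for each $j\ge1$ the set $\overline D\cap\{t_{j-1}\le f\le t_{j+1}\}$ lies in one of the given neighborhoods. Let $g_j$ be a $C^m$ convex approximation of $f$ on that neighborhood, and put $g_0:=f$.

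Let $L_0$ be the constant function $h(t_0)$. For $j\ge1$, let $L_j$ be the affine function tangent to $h$ at $t_j$. Each $L_j$ is nondecreasing, and
$$L_j(t_j)>L_{j+1}(t_j),\qquad L_{j+1}(t_{j+1})>L_j(t_{j+1}).$$
Define $g:=L_0$ on $D\cap\{f\le t_0\}$, and
$$g:=\max\nolimits_{\delta_j}(L_j\circ g_j,\ L_{j+1}\circ g_{j+1})\quad\text{on }D\cap\{t_j\le f\le t_{j+1}\},\quad j\ge0.$$
If the numbers $\delta_j$ and the errors $\sup|g_j-f|$ are small enough, then $g=L_j\circ g_j$ near $D\cap\{f=t_j\}$. Thus $g$ is $C^m$ and convex. On $[t_j,t_{j+1}]$, the function $\max(L_j,L_{j+1})$ takes values in $[h(t_j),h(t_{j+1})]$. So we can also ensure that $|g-f|\le3\varepsilon$. □

## 4 Approximation on Surfaces

Let $f$ be convex on $M$, and let $c$ be a closed geodesic in $\{f=t\}$, where $t>\inf f$. On a thin tube around $c$, the one-sided derivatives of $f$ along the normal geodesics lie between two positive constants. For small $\eta>0$, the part $U$ of this tube on which $|f-t|<\eta$ is relatively compact in the tube, and each curve
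$$\Gamma_\tau:=U\cap\{f=\tau\},\qquad|\tau-t|<\eta,$$
is a graph over $c$. We call $U$ a *collar* of $c$. Let $Z$ be the set of those $\tau$ for which $\Gamma_\tau$ is a closed geodesic, and put $\Sigma:=\bigcup_{\tau\in Z}\Gamma_\tau$.

**Lemma 4.1** *On $U$, the function $f$ is a uniform limit of $C^1$ convex functions that are $C^\infty$ on $U\setminus\Sigma$.*

*Proof* If $\tau\notin Z$, then the connected curve $\Gamma_\tau$ contains no closed geodesic. By Lemma 3.2, there is a smooth function $\varphi_\tau$ with positive definite Hessian near $\Gamma_\tau$. This excludes closed geodesics nearby, so $\Sigma$ is closed in $U$.

*Step 1. Reduction to the case where $f$ is differentiable at the points of $\Sigma$.* For $\tau\in Z$, let $\alpha_\tau^\pm$ be the constants of Lemma 3.1. Fix one geodesic normal to $c$. Along it, $f$ is convex, and its slope is multiplied by $\alpha_\tau^+/\alpha_\tau^-$ on crossing $\Gamma_\tau$. Hence
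$$\sum_{\tau\in Z}\log(\alpha_\tau^+/\alpha_\tau^-)<\infty .$$
Let $\tau_1,\tau_2,\dots$ be the finitely or countably many levels with $\alpha_\tau^+>\alpha_\tau^-$. Let $h_j$ be the continuous piecewise affine function with $h_j(t)=t$ whose slope at $\tau$ is
$$\prod_{i\le j,\ \tau_i<\tau}\alpha_{\tau_i}^-/\alpha_{\tau_i}^+ .$$
The function $h_j\circ f$ is convex off $\Gamma_{\tau_1},\dots,\Gamma_{\tau_j}$, and it is differentiable at the points of these curves. A geodesic either lies in one of them or meets them at isolated times. Therefore $h_j\circ f$ is convex on $U$.

The functions $h_j$ converge to an increasing, concave, bi-Lipschitz function $h$, and $h\circ f$ is convex. For every $\tau\in Z$, the one-sided derivatives of $h$ satisfy $h'_+(\tau)\alpha^+_\tau=h'_-(\tau)\alpha^-_\tau$. So $h\circ f$ is differentiable at every point of $\Sigma$. Since $h^{-1}$ is a uniform limit of smooth nondecreasing convex functions, it suffices to approximate $h\circ f$. This function has the same level curves as $f$, and we denote it again by $f$.

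*Step 2. Strict convexity off $\Sigma$.* Let $\tau\notin Z$. Choose $\theta>0$ such that $U\cap\{|f-\tau|\le\theta\}$ is compact and $\varphi_\tau$ is strictly convex near it. Let $L$ be the affine function tangent to $u\mapsto e^u$ at $\tau$. Choose $\gamma>0$ with $e^{u}-L(u)\ge3\gamma$ at $u=\tau\pm\theta$, and rescale $\varphi_\tau$ so that $|\varphi_\tau|<\gamma$ on this band. Put
$$\psi_\tau:=\max\{e^f,\ L\circ f+\gamma+\varphi_\tau\}\ \text{ on the band},\qquad\psi_\tau:=e^f\ \text{ elsewhere in }U.$$
Then $\psi_\tau$ is bounded, Lipschitz and convex. It is strictly convex near $\Gamma_\tau$, and it equals $e^f$ near $\Sigma$.

Choose countably many of these functions, $\psi_1,\psi_2,\dots$, whose sets of strict convexity cover $U\setminus\Sigma$. Given $\varepsilon>0$, choose $\delta_j>0$ such that both the supremum norm and the Lipschitz constant of $\delta_j\psi_j$ are at most $2^{-j}\varepsilon$. Then $F:=f+\sum_j\delta_j\psi_j$ is convex, strictly convex on $U\setminus\Sigma$, and differentiable at the points of $\Sigma$. Also $|F-f|\le\varepsilon$. (Such sums are used in a similar way in [18].)

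*Step 3. Smoothing.* By Proposition 2.1, there is a smooth convex function $g$ on $U\setminus\Sigma$ with
$$|g-F|<\min\{\varepsilon,\ d(\cdot,\Sigma)^3\}.$$
Put $g:=F$ on $\Sigma$. Then $g$ is differentiable on $U$. Along a unit-speed geodesic, at a point of $\Sigma$, the second differences of $g$ and $F$ with step $u$ differ by at most $2|u|^3$. Hence $g$ is convex by Proposition 2.2, and so it is $C^1$. Finally, $|g-f|\le2\varepsilon$. □

**Theorem 4.1** *Let $f$ be a convex function on a complete surface $M$, and let $D$ be admissible for $f$. Then $f$ is a uniform limit on $D$ of $C^1$ convex functions on $D$. In particular, every convex exhaustion function is a uniform limit on $M$ of $C^1$ convex exhaustion functions.*

*Proof* Let $t>\inf_Df$ and $X:=\overline D\cap\{f=t\}$. We first check that $X$ contains only finitely many closed geodesics. Otherwise, arcs of distinct closed geodesics would converge to a geodesic arc in $X$. This is impossible, since by Lemma 3.1 the limit arc coincides locally with $\{f=t\}$.

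Each of these closed geodesics is open in $X$, so the rest $X'$ of $X$ is compact. Near each closed geodesic we apply Lemma 4.1. Near $X'$, Lemma 3.2 provides a bounded, smooth, strictly convex function $\varphi$, and we apply Proposition 2.1 to $f+\delta\varphi$ with $\delta>0$ small. These neighborhoods can be taken disjoint. The conclusion now follows from Lemma 3.4. □

**Theorem 4.2** *Let $M$ be a complete surface. Suppose that, for each simple closed geodesic $c$, either $K$ vanishes on a neighborhood of $c$, or $K$ has finite order of vanishing (possibly zero) at some point of $c$. Then the approximating functions in Theorem 4.1 can be taken $C^\infty$. In particular, this holds whenever the metric is real analytic.*

*Proof* By the proof of Theorem 4.1, it suffices to find $C^\infty$ convex approximations on a fixed neighborhood of a closed geodesic $c\subseteq\{f=t\}$, where $t>\inf f$. Let $(y,s)$ be Fermi coordinates along $c$, with $f$ increasing in $y$.

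If $K=0$ near $c$, then the circles $y=\mathrm{const}$ are geodesics. So $f$ depends on $y$ only, and convolution in $y$ gives the result. Assume from now on that the second alternative holds.

*Step 1. A first approximation.* By Lemma 3.1, $K$ vanishes on $\Sigma$. If $t$ were an accumulation point of $Z$, then $K$ would have zeros accumulating at $y=0$ on every normal geodesic. It would then vanish to infinite order along $c$. Hence $\Sigma=c$ for a thin enough collar $U$.

Fix a tube $U'$ around $c$ whose closure lies in $U$. Let $g$ be an approximation from Lemma 4.1. If $g$ is close enough to $f$, then convexity along the normal geodesics gives $g_y>0$ on $U'$. By Lemma 3.1, we have $g=g_0$ and $\nabla g=\alpha\partial_y$ on $c$, with constants $g_0$ and $\alpha>0$.

*Step 2. A foliation by curves of constant curvature.* Let $\mathcal K[v]$ be the geodesic curvature of the graph $y=v(s)$, with the sign convention of Sect. 2. This defines a smooth map from a neighborhood of $0$ in $C^2(\mathbb S^1)$ to $C^0(\mathbb S^1)$. Since $K=0$ on $c$, its derivative at $0$ is $v\mapsto-v''$.

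By the implicit function theorem, for small $r$ there are a function $v_r$ of mean zero and a constant $\kappa(r)$ such that
$$\mathcal K[r+v_r]=\kappa(r),\qquad v_0=0,\qquad\kappa(0)=0,\qquad\partial_rv_r|_{r=0}=0.$$
Both depend smoothly on $r$. As $v_r$ solves an ordinary differential equation with smoothly varying data, it is smooth in $(r,s)$. These graphs foliate a neighborhood of $c$. Using their orthogonal trajectories, we obtain coordinates $(r,s)$ in which the metric is $E^2dr^2+J^2ds^2$, with $E(0,s)=1$ and $\kappa=\kappa(r)$.

*Step 3. The inequality $\beta^2\le C\kappa$ near $c$.* Near $c$ we have $p=Ng>0$. Integrating $JH_{TT}\ge0$ in $s$ gives $\kappa(r)\int Jp\,ds\ge0$. Thus $\kappa\ge0$ on both sides of $r=0$.

If $\beta$ vanishes to infinite order along $c$, then $\kappa$ has finite order by (1), and the inequality follows. Otherwise, $\beta=b(s)r^a+O(r^{a+1})$ for some integer $a\ge0$ and some smooth $b\not\equiv0$. Apply Lemma 3.3 with this $b$ and $I=[\rho,2\rho]$. For small $\rho$, the left side of (6) is at least $\rho^{a+1}/C$. If $\kappa=O(r^{2a+2})$, the right side would be $O(\rho^{a+3/2})$, which is impossible. So $\kappa$ vanishes to order at most $2a+1$. Since $\kappa\ge0$, this order is even, and hence at most $2a$. The inequality follows again.

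*Step 4. Smoothing across $c$.* By Step 3 and (3), the function $u:=(e^{\Lambda r}-1)/\Lambda$ is convex near $c$ for a large constant $\Lambda$. For $\varepsilon>0$, put
$$g_1:=g+\varepsilon\max(g-g_0,0),\qquad g_2:=g_0+(1+\varepsilon/2)\alpha u.$$
The function $g_1$ is convex on $U'$ and smooth off $c$, while $g_2$ is smooth and convex near $c$. Uniformly in $s$,
$$g_1-g_2=\tfrac12\varepsilon\alpha|r|+o(|r|).$$
Choose a small $\rho>0$ with $g_1-g_2\ge\varepsilon\alpha|r|/4$ for $|r|\le\rho$, and put $\delta:=\varepsilon\alpha\rho/16$. The function $\max_\delta(g_1,g_2+2\delta)$ equals $g_2+2\delta$ near $c$, and it equals $g_1$ near $|r|=\rho$. Extended by $g_1$, it is $C^\infty$ and convex on $U'$. It differs from $g_1$ by at most $3\delta$, so it converges uniformly to $g$ as $\varepsilon\to0$. □

For general smooth metrics, Theorem 4.1 cannot be improved.

**Theorem 4.3** *For every modulus $\omega$, there is a complete $C^\infty$ metric of bounded curvature on $\mathbb R^2$ that has a $C^1$ convex exhaustion function, and for which every convex function of class $C^{1,\omega}$ is constant.*

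*Proof* For $i\ge1$, choose $0<\ell_i\le4^{-i}$ with $\omega(\ell_i)\le4^{-i}$, and put
$$a_i:=e^{-1/\ell_i},\qquad k_i:=2^ia_i^2\ell_i,\qquad I_{ji}:=[\,j+4^{-i},\ j+4^{-i}+\ell_i\,]\quad(j\ge1).$$
These intervals are disjoint. On $[0,\infty[\,\times\,\mathbb R/2\pi\mathbb Z$, take the metric $E^2dr^2+J^2ds^2$ with
$$E:=1+\sum_{j,i}a_i\,\chi_{I_{ji}}(r)\sin s,\qquad J:=1+\int_0^r\sum_{j,i}k_i\,\chi_{I_{ji}}(u)^2\,du.$$
The numbers $a_i$ and $k_i$ tend to zero faster than any power of $\ell_i$. Hence $E$ and $J'$ are smooth, with bounded derivatives of all orders. Also $\frac12\le E\le2$ and $J\ge1$. The metric is a flat product for $r\le1$, and we close it smoothly with a disc attached along $r=0$. The result is a complete plane, whose curvature is bounded by (1). The circles $r=j$ are closed geodesics.

We first construct the exhaustion function. Let $\tilde\chi\in C_c^\infty(]0,1[)$ be nonnegative and equal to $1$ on the support of $\chi$. Put
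$$\Lambda(r):=\sup\frac{|E_r|}{E}+\sum_{j,i}\frac{2^{-i}}{\ell_i}\,\tilde\chi_{I_{ji}}(r).$$
This function is locally integrable, and it is smooth off the integers. Define $A$ by $A(\frac12)=0$ and $A'(r)=\exp\int_0^r\Lambda$.

The last condition in (3) reads $(\Lambda-E_r/E)J'\ge E_s^2/J$. It holds because $2^{-i}k_i/\ell_i=a_i^2$. The other two conditions are clear. So $A(r)$ is $C^1$, and it is convex off the circles $r=j$. A geodesic either lies in one of these circles or meets them at isolated times, so $A(r)$ is convex for $r>0$. Thus $\max(A(r),0)^2$, extended by zero to the disc, is a $C^1$ convex exhaustion function.

Now let $g$ be convex and of class $C^{1,\omega}$, and fix $j\ge1$. On the circle $r=j$, the function $g$ is constant, so $q=0$. Suppose that $p$ has no zero on this circle. Apply Lemma 3.3 on $[j,j+1]\times\mathbb S^1$, with $b=\cos s$ and $I=I_{ji}$. On this band, $E\beta=a_i\chi_I\cos s/J$ and $k_I\le2k_i$. For large $i$, (6) therefore gives
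$$a_i\ell_i\le C\big(2^ia_i^2\ell_i+a_i\ell_i\sqrt{2^i\,o_I}\big).$$
Since $o_I\le C\omega(\ell_i)\le C4^{-i}$, we get $1\le C(2^ia_i+2^{-i/2})$. This is false for large $i$.

Hence $\nabla g$ vanishes at some point of the circle $r=j$, and $g=\min_Mg$ on the whole circle. A convex function is locally constant near an interior maximum. So $g$ is also equal to $\min_Mg$ on the disc bounded by this circle. As $j$ is arbitrary, $g$ is constant. □

## 5 Counterexamples and Rigidity in Higher Dimensions

We write $\mathbb S^1=\mathbb R/2\pi\mathbb Z$. A family of metrics on $\mathbb R^k\times\mathbb T^{n-k}$ is called *almost flat* if, for each $m$, it contains metrics arbitrarily close to the flat product metric in the uniform $C^m$ norm. Such metrics are complete, and their sectional curvatures can be made uniformly small.

The following criterion is the nonsmooth form of a computation of Bishop and O'Neill [19].

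**Lemma 5.1** *Let $B$ be $\mathbb R^k$ or $\mathbb R^k\times\mathbb S^1$ with the flat metric $ds_B^2$. Let $w>0$ be smooth on $B$, and give $B\times\mathbb S^1$ the metric $ds_B^2+w^2d\theta^2$. A function $g$ on $B$ is convex as a function on $B\times\mathbb S^1$ if and only if it is convex on $B$ and*
$$\langle\xi,\nabla w(b)\rangle\ge0\quad\text{for all }b\in B\text{ and }\xi\in\partial g(b).\tag{7}$$
*It is enough to check (7) at almost every point of differentiability of $g$.*

*Proof* The last assertion holds because $\partial g(b)$ is the convex hull of the limits of gradients taken outside any given null set [20, Theorem 2.5.1].

A geodesic $(b(\tau),\theta(\tau))$ satisfies $b''=w\,\theta'^2\,\nabla w$. If $g$ is convex on $B$ and (7) holds, then for $\xi\in\partial g(b(\tau))$,
$$g(b(\tau+h))+g(b(\tau-h))-2g(b(\tau))\ge h^2w\,\theta'^2\langle\xi,\nabla w\rangle+o(h^2)\ge o(h^2).$$
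So Proposition 2.2 applies.

Conversely, let $g$ be convex on $B\times\mathbb S^1$. The slices $\theta=\mathrm{const}$ are totally geodesic, so $g$ is convex on $B$. For the geodesic with $b'(0)=0$ and $\theta'(0)=1$, we have
$$b(-\tau)=b(\tau)=b(0)+\tfrac12\tau^2w\nabla w+o(\tau^2).$$
Convexity gives $g(b(\tau))\ge g(b(0))$. This is (7) at every point of differentiability. □

**Theorem 5.1** *Put*
$$v(x,y):=\tanh^4x\,\cos^2y+\tanh^2x\,\sin^2y,\qquad u(x,y):=v(x,y)\tanh^6y+v(y,x)\tanh^6x.$$
*For $\varepsilon>0$, give $M:=\mathbb R^2\times\mathbb S^1$ the complete real-analytic metric*
$$dx^2+dy^2+(1+\varepsilon u(x,y))^2d\theta^2.$$
*Then $f:=|x|+|y|$ is a convex exhaustion function on $M$, and every differentiable convex function on $M$ is constant. These metrics form an almost flat family. The same statements hold for the product of $M$ with a flat torus, and hence in every dimension $n\ge3$.*

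*Proof* The function $u\ge0$ and all its derivatives are bounded, so the family is almost flat. With $X:=\tanh x$, we have
$$v_x=(1-X^2)(4X^3\cos^2y+2X\sin^2y),\qquad v_y=2(1-X^2)X^2\sin y\cos y.$$
By the arithmetic–geometric mean inequality, $\operatorname{sgn}(x)\,v_x\ge|v_y|$. Also $\nabla v=0$ when $x=0$. Hence $\langle\xi,\nabla v\rangle\ge0$ for every $\xi\in\partial f(x,y)$. The same inequality holds for the nonnegative functions $v(y,x)$, $\tanh^6x$ and $\tanh^6y$, and therefore for $u$. By Lemma 5.1, $f$ is convex on $M$. Its sublevel sets are clearly compact.

Let $g$ be differentiable and convex on $M$, so that $g$ is $C^1$. Rotations in $\theta$ are isometries. Thus the average $\bar g$ of $g$ over $\theta$ is $C^1$ and convex on $M$, and Lemma 5.1 gives
$$\langle\nabla\bar g,\nabla u\rangle\ge0\quad\text{on }\mathbb R^2.\tag{8}$$
Let $j\ne0$ be an integer, and put $\eta:=y-j\pi$. The Taylor series of $u$ at $(0,j\pi)$ is
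$$u=\tanh^6(j\pi)\,(x^4+x^2\eta^2)+\text{terms of degree at least five}.$$
Evaluate (8) at the four points $(x,\eta)=(\pm h,\pm h)$, divide by $h^3$, and let $h\to0^+$. This yields
$$\langle\nabla\bar g(0,j\pi),(\pm6,\pm2)\rangle\ge0$$
for all four choices of signs. So $\nabla\bar g(0,j\pi)=0$. By symmetry, $\nabla\bar g(j\pi,0)=0$ as well. These minimizers of $\bar g$ have convex hull $\mathbb R^2$, and hence $\bar g$ is constant.

The functions $g(\cdot,\theta)$ are convex on $\mathbb R^2$ and depend continuously on $\theta$. Since their average is constant, each of them is affine. On the two coordinate axes $\nabla u=0$, so the circles over these points are closed geodesics. Thus the affine functions $g(\cdot,\theta)$ agree on both axes, and therefore everywhere. It follows that $g=\bar g$ is constant.

On a product with a flat torus, a convex function is constant along each circle factor of the torus. This proves the last assertion. □

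**Remark 5.1** The argument showing that $\nabla\bar g(0,\pi)=0$ uses convexity only on $D_0\times\mathbb S^1$, where $D_0$ is any disc centered at $(0,\pi)$. On $D_0$, the function $\bar g$ is then minimal at $(0,\pi)$, whereas $f$ is not. So $f$ cannot be approximated by differentiable convex functions even on this bounded set. The same happens at the origin for the polynomial warping function $w=1+x^4+x^2y^2$ and the convex exhaustion function $|x|+|y-1|$.

With one more dimension and a smooth metric, the convex functions can be prescribed completely.

**Theorem 5.2** *Let $n\ge4$, and let $f$ be a convex exhaustion function on the Euclidean space $\mathbb R^{n-2}$. There is an almost flat family of $C^\infty$ metrics on $M:=\mathbb R^{n-2}\times\mathbb T^2$ with the following property. For each of them, the convex functions on $M$ are exactly the functions*
$$(x,z,\theta)\mapsto h(f(x)),$$
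*where $h$ is nondecreasing and $h\circ f$ is convex on $\mathbb R^{n-2}$.*

*Proof* We may assume that $f$ attains its minimum $f^*$ at $0$. Let $\mathcal L$ be the set of smooth functions $u$ on $\mathbb R^{n-2}$ that are bounded together with each of their derivatives and satisfy
$$\langle\xi,\nabla u(x)\rangle\ge0\quad\text{for all }x\text{ and }\xi\in\partial f(x).$$
The inequality $\langle\xi,x\rangle\ge f(x)-f^*$, on which the subgradient method rests, shows that $u_0:=-1/(1+\|x\|^2)$ belongs to $\mathcal L$.

*Step 1. The set $\mathcal L$ is large.* Let $f$ be differentiable at $a$, with $f(a)>f^*$, and let $v$ be any vector orthogonal to $\nabla f(a)$. By upper semicontinuity, there are $\gamma>0$ and a ball around $a$ on which all subgradients $\xi$ of $f$ satisfy
$$\langle\xi,\nabla u_0\rangle\ge2\gamma,\qquad|\langle\xi,v\rangle|\le\gamma.$$
Let $\psi$ be smooth and supported in this ball, with $0\le\psi\le1$ and $\psi(a)=1$. Put
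$$u:=u_0+\nu^{-1}\psi(x)\sin(\nu\langle v,x-a\rangle).$$
On the ball, $\langle\xi,\nabla u\rangle\ge\gamma-C/\nu$. So, for large $\nu$,
$$u\in\mathcal L\quad\text{and}\quad\nabla u(a)=\nabla u_0(a)+v.\tag{9}$$
In addition, $\mathcal L$ contains every smooth function with compact support in the interior of $\{f=f^*\}$.

*Step 2. The metric.* Choose a sequence $u_1,u_2,\dots$ that is dense in $\mathcal L$ for $C^1$ convergence on compact sets. Let $\chi_j\ge0$ be nonzero smooth functions on $\mathbb S^1$ with disjoint supports in $]0,\pi[$. Put
$$w(x,z):=1+\sum_{j\ge1}\lambda_j\chi_j(z)u_j(x),$$
and give $M$ the metric $\|dx\|^2+dz^2+w^2d\theta^2$. If the numbers $\lambda_j>0$ are small enough, then $w$ is smooth and arbitrarily close to $1$ in any given $C^m$ norm.

All the $z$-circles are closed geodesics, and so are the $\theta$-circles at $z=3\pi/2$. Hence every convex function on $M$ depends on $x$ only. The supports of the $\chi_j$ are disjoint and the $u_j$ are dense. By Lemma 5.1, a function $g(x)$ is therefore convex on $M$ if and only if it is convex on $\mathbb R^{n-2}$ and, almost everywhere,
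$$\langle\nabla g,\nabla u\rangle\ge0\quad\text{for all }u\in\mathcal L.\tag{10}$$

*Step 3. The solutions of (10).* Let $g=h\circ f$ be convex, with $h$ nondecreasing. Wherever both $f$ and $g$ are differentiable, $\nabla g$ is a nonnegative multiple of $\nabla f$. So (10) holds.

Conversely, let $g$ be convex and satisfy (10). Since $v$ in (9) ranges over a whole hyperplane, $\nabla g$ is a nonnegative multiple of $\nabla f$ almost everywhere on $\{f>f^*\}$. By the last sentence of Step 1, $g$ is constant on the interior of $\{f=f^*\}$.

Along rays from $0$, the slope of $f$ at $x$ is at least $(f(x)-f^*)/\|x\|$. Thus $x\mapsto(f(x),x/\|x\|)$ is a locally bi-Lipschitz homeomorphism from $\{f>f^*\}$ onto $]f^*,\infty[\,\times\,\mathbb S^{n-3}$. In these coordinates, $g$ is locally Lipschitz. Almost everywhere, its derivatives along the sphere vanish and its derivative in the first variable is nonnegative. Since $\mathbb S^{n-3}$ is connected, $g=h\circ f$ on $\{f>f^*\}$ for some nondecreasing $h$. By continuity, this extends to $\{f=f^*\}$. □

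**Corollary 5.1** *For each $n\ge4$, there is a complete $n$-manifold of bounded curvature that has a convex exhaustion function, and on which every convex function fails to be differentiable on a dense subset of the complement of its set of minimizers.*

*Proof* Let $\{a_j\}$ be dense in $\mathbb R^{n-2}$, and apply Theorem 5.2 to
$$f(x):=\|x\|^2+\sum_{j\ge1}2^{-j}\big(\|x-a_j\|-\|a_j\|\big).$$
Suppose that a convex function $g=h\circ f$ is differentiable at a point $a_j$ that does not minimize it. Then $\nabla g(a_j)\ne0$. Whenever $\langle\nabla g(a_j),v\rangle<0$, the function $g$ decreases in the direction $v$, and so does $f$. Hence $\partial f(a_j)$ lies on the ray spanned by $\nabla g(a_j)$. This is impossible, because $\partial f(a_j)$ contains a ball. □

We close by returning to the CFP.

**Corollary 5.2**

(i) *On a complete surface, let $f_1,\dots,f_m$ be convex, and suppose that $f=\max_if_i$ is an exhaustion function. For each $\varepsilon>0$, there is a $C^1$ convex function $g$ with $\{f\le-\varepsilon\}\subseteq\{g\le0\}\subseteq\{f\le0\}$. If the metric is real analytic, $g$ can be taken $C^\infty$.*

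(ii) *In each dimension $n\ge3$, there is a CFP on a complete real-analytic manifold of bounded curvature that has a compact solution set $Q$, satisfies the Slater condition, and has the following property: every differentiable convex inequality that holds on $Q$ holds on the whole manifold.*

(iii) *The same is true on a complete $C^\infty$ surface of bounded curvature, for convex inequalities with locally Hölder gradient.*

*Proof* For (i), approximate $f+\varepsilon/2$ to within $\varepsilon/2$, using Theorem 4.1 or 4.2. For (ii) and (iii), take $Q=\{f\le1\}$, where $f$ is the exhaustion function of Theorem 5.1 or 4.3, respectively. In the latter case, choose $\omega(u)=1/\log(1/u)$ near $0$. □

## 6 Conclusions

For convex exhaustion functions on complete manifolds, convex smoothing is always possible in dimension two, to class $C^1$ for smooth metrics and to class $C^\infty$ for analytic ones. The first of these statements is optimal. From dimension three on, differentiability cannot be guaranteed, even for analytic and almost flat metrics. The problems in Corollary 5.2(ii) satisfy the curvature and Slater assumptions of [5], yet they have no differentiable convex formulation. In that setting, subgradient methods therefore apply to problems that cannot be recast as smooth convex problems on the same manifold.

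Our positive results do not cover approximation on a whole surface when the sublevel sets are noncompact. Our examples have curvature of both signs, and we have not considered sign conditions on the curvature. It would also be interesting to know which convex functions can be made rigid, in the sense of Theorem 5.2, by a real-analytic metric.
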